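# A Short Proof of the Dynamic Regret Bound for Adaptive Importance Sampling with Decreasing Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

*Avare* is an importance sampler for stochastic gradient methods that sets its probabilities from the most recently observed gradient norms. El Hanchi and Stephens proved that its expected dynamic regret is $\mathcal O(T^{1-\delta/3})$ when the expected length of the $t$-th step is $\mathcal O(t^{-\delta})$. We prove this theorem, for the same algorithm and under the same assumptions, from two elementary inequalities. The first bounds the regret of a round by the error in the one stored norm that the round overwrites. The second bounds the sum of these errors, deterministically, by the path length of the iterates. The argument needs no formula for the sampling distribution, no recursion and no separate treatment of the early rounds.

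## 1 Introduction

Consider a finite sum of differentiable functions on $\mathbb R^d$:
$$f(x)=\sum_{i=1}^N f_i(x).$$
To minimize $f$, or to sample from a density proportional to $e^{-f}$, one can query a single summand per iteration. Write $g_i^t:=\nabla f_i(x_t)$, draw an index $I_t$ from a distribution $p^t$ on $[N]$, and form the unbiased gradient estimate $\hat g^t:=g^t_{I_t}/p^t_{I_t}$. Stochastic gradient descent (SGD) and stochastic gradient Langevin dynamics (SGLD) then take the respective steps:
$$x_{t+1}=x_t-\alpha_t\hat g^t,\qquad\qquad x_{t+1}=x_t-\alpha_t\hat g^t+\xi_t,\tag{1}$$
where $\xi_t\sim\mathcal N(0,2\alpha_t\,\mathrm{Id})$ is fresh noise.

Up to a term that does not depend on $p^t$, the total variance of $\hat g^t$ is $c_t(p^t)$, where:
$$c_t(p):=\sum_{i=1}^N\frac{\|g_i^t\|^2}{p_i}.$$
All norms are Euclidean. With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, the function $c_t$ is convex and attains its minimum on the probability simplex $\Delta$. The *dynamic regret* compares a sampler with the best distribution for each round:
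$$\mathrm{Regret}_D(T):=\sum_{t=1}^T\Big[c_t(p^t)-\min_{p\in\Delta}c_t(p)\Big].$$

El Hanchi and Stephens [1] introduced the sampler *Avare*, and their main theorem shows that its expected dynamic regret is sub-linear when the iterates slow down. This paper simplifies the proof of that theorem.

- We bound the regret by a weighted path length of the iterates, for any non-increasing sequence of lower bounds on the sampling probabilities.
- We deduce [1, Theorem 1] by substitution, with an explicit constant and for every $T\ge1$. The rates $\mathcal O(T^{2/3})$ for SGD and $\mathcal O(T^{5/6})$ for SGLD follow.

The proofs use no result from [1] or from the other references.

## 2 Related work

The choice of $p^t$ was posed as a bandit problem in [2, 3], and $\tilde{\mathcal O}(T^{2/3})$ regret against the best fixed distribution was obtained in [4]. Dynamic regret has also been studied in [5], for a different sampler based on mirror descent.

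The only proof of the *Avare* bound that we know is the original one, which has five steps:

1. The sampling distribution is computed from the KKT conditions [1, Lemma 1].
2. This formula is used to bound the cost of the constraint $p_i\ge\varepsilon$ [1, Proposition 2], following [4]. The bound requires $\varepsilon\le1/(2N)$, so the early rounds are handled separately.
3. The regret of a round is split into three terms and bounded through the total error of all $N$ stored gradients [1, Lemma 2].
4. The expectation of this total error is shown to satisfy a recursion [1, Lemma 3].
5. The recursion is solved by an induction tailored to the parameters of the algorithm [1, Lemma 4].

The constant in the second step was improved in [6, Proposition 2], again through the explicit formula. Our proof replaces the first three steps by one comparison, and the last two by a telescoping sum.

Both devices have precedents. Mixing with the uniform distribution is familiar from EXP3 [7]. Borsos, Krause and Levy [4, Section 4] bound its cost for the distribution that their algorithm plays, and we apply the same estimate to the comparator. Wei and Luo [8, Section 3.2] predict the loss of a bandit arm by its last observed value, and bound the errors at successive pulls by the path length of the losses. Our Lemma 2 is a weighted form of their observation. They factor out the largest weight, which here would lose a factor $\log T$ when $\delta=1$, so we keep the weights inside the sum. Our contribution is to show that these two devices suffice for the theorem of [1].

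## 3 Algorithm

We recall the sampler of [1], and then explain our approach to it.

### 3.1 Definition

*Avare* stores vectors $h_1^t,\dots,h_N^t$, with arbitrary fixed initial values. After round $t$ it sets $h^{t+1}_{I_t}:=g^t_{I_t}$ and leaves the other entries unchanged. Given a deterministic sequence $1/N\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$, it samples from:
$$p^t\in\operatorname*{argmin}_{p\in\Delta(\varepsilon_t)}\tilde c_t(p),\qquad \tilde c_t(p):=\sum_{i=1}^N\frac{\|h_i^t\|^2}{p_i},\tag{2}$$
where $\Delta(\varepsilon):=\{p\in\Delta: p_i\ge\varepsilon\text{ for all }i\}$. Ties may be broken in any way.

Let $\mathcal F_t$ denote the history just before $I_t$ is drawn. It includes $I_1,\dots,I_{t-1}$, the iterate $x_t$, the stored vectors and $p^t$, and we have $\mathbb P(I_t=i\mid\mathcal F_t)=p_i^t$.

### 3.2 High level ideas

The costs $c_t$ and $\tilde c_t$ differ because the stored norms are out of date. We measure the error of entry $i$ by:
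$$e_i^t:=\Big|\,\|g_i^t\|^2-\|h_i^t\|^2\,\Big|.$$
To estimate the total error at a given time, one has to account for how long each entry has gone without an update. This is the purpose of the recursion in [1].

We follow only the *observed* error $e^t_{I_t}$. Every index has probability at least $\varepsilon_t$, so the observed error controls the total error in expectation. It is also easy to sum over time: observing an entry overwrites it, so each step of the iterates contributes to at most one observed error per index.

## 4 Theory

We work under the three hypotheses of [1]. Complete proofs of the statements below are given in Appendix A.

**Assumption 1** (Bounded gradients). *For some $G>0$, every $f_i$ satisfies $\|\nabla f_i\|\le G$ on $\mathbb R^d$.*

**Assumption 2** (Smoothness). *For some $L>0$, every $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 3** (Shrinking steps). *For some $A\ge0$, $B\ge1$ and $\delta\in(0,1]$, and every $t\in[T]$:*
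$$\mathbb E\big[\|x_{t+1}-x_t\|\;\big|\;I_1,\dots,I_{t-1}\big]\le \frac{A}{(B+t-1)^{\delta}}.$$

We enlarge $G$ if necessary so that $\|h_i^1\|\le G$ for all $i$. Then all stored vectors have norm at most $G$ at all times.

Assumption 3 covers both methods in (1), as observed in [1, Proposition 1]. We need this fact only for the final corollary.

**Proposition 1.** *Suppose that Assumption 1 holds and $0\le\alpha_t\le a\,t^{-\beta}$ with $\beta\in(0,1]$. Then Assumption 3 holds with $\delta=\beta$ for SGD, and with $\delta=\beta/2$ for SGLD.*

Our first lemma reduces the regret of a round to the observed error.

**Lemma 1.** *Under Assumption 1, the sampler (2) satisfies, for every $t\ge1$:*
$$c_t(p^t)-\min_{p\in\Delta}c_t(p)\le N^3G^2\varepsilon_t+\frac{\mathbb E[e^t_{I_t}\mid\mathcal F_t]}{\varepsilon_t^2}.$$

*Proof outline.* Mix the minimizer of $c_t$ with the uniform distribution so that it lies in $\Delta(\varepsilon_t)$. By convexity, this costs at most the first term. Comparing $p^t$ with the mixture in (2) gives the second term.

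Our second lemma sums the observed errors. It involves no probability.

**Lemma 2.** *Under Assumptions 1 and 2, for any points $x_1,\dots,x_T$ and any indices $I_1,\dots,I_T$:*
$$\sum_{t=1}^T\frac{e^t_{I_t}}{\varepsilon_t^2}\le\frac{NG^2}{\varepsilon_T^2}+2NGL\sum_{t=1}^{T-1}\frac{\|x_{t+1}-x_t\|}{\varepsilon_t^2}.$$

*Proof outline.* Charge the error observed at index $i$ to the steps taken since $i$ was last drawn. For a fixed $i$, no step is charged twice.

Summing Lemma 1 over $t$, taking expectations and applying Lemma 2, we obtain:
$$\mathbb E[\mathrm{Regret}_D(T)]\le\frac{NG^2}{\varepsilon_T^2}+N^3G^2\sum_{t=1}^T\varepsilon_t+2NGL\sum_{t=1}^{T-1}\frac{\mathbb E\|x_{t+1}-x_t\|}{\varepsilon_t^2}.\tag{3}$$
The two sums balance when $\varepsilon_t^3$ is proportional to the expected step length. This explains the sequence chosen in [1]:
$$\varepsilon_t:=\frac1{C^{1-\delta/3}(C+t-1)^{\delta/3}},\qquad C\ge N.\tag{4}$$
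Substituting it into (3) gives the main theorem.

**Theorem 1** (El Hanchi and Stephens [1, Theorem 1]). *Suppose that Assumptions 1, 2 and 3 hold, and let $M:=AC^3/\min\{B,C\}^{\delta}$. For every $T\ge1$, the sampler (2) with the sequence (4) satisfies:*
$$\mathbb E[\mathrm{Regret}_D(T)]\le\Big(NG^2C^2+\tfrac32N^3G^2+3NGLM\Big)\,T^{1-\delta/3}.$$

The statement in [1] is the bound $\mathcal O(T^{1-\delta/3})$ for those $T$ with $\varepsilon_T\le1/(2N)$. Our proof does not need this restriction, and it uses Assumption 3 only through unconditional expectations.

The exponent is exact for this algorithm. Take $N=2$, $d=1$, $f_1(x)=x$ and $f_2=0$. The regret of round $t$ is then $1/p_1^t-1\ge\varepsilon_t$, so the total is at least $T\varepsilon_T\ge T^{1-\delta/3}/C$.

Finally, Proposition 1 with $\beta=1$ turns Theorem 1 into the two rates of [1, Corollary 1].

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $\alpha_t=\mathcal O(1/t)$. The expected dynamic regret of Avare is $\mathcal O(T^{2/3})$ for SGD, taking $\delta=1$ in (4), and $\mathcal O(T^{5/6})$ for SGLD, taking $\delta=1/2$.*

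## Appendix A: Theory

### A.1 Proof of Proposition 1

We have $\mathbb E[\|\hat g^t\|\mid\mathcal F_t]=\sum_i\|g_i^t\|\le NG$, and $\mathbb E\|\xi_t\|\le\sqrt{2d\alpha_t}$ by Jensen's inequality. Given $\mathcal F_t$, the expected step length is therefore at most $NGa\,t^{-\beta}$ for SGD, and at most $(NGa+\sqrt{2da})\,t^{-\beta/2}$ for SGLD. The tower property gives Assumption 3 with $B=1$. ∎

### A.2 Proof of Lemma 1

Let $q$ minimize $c_t$ over $\Delta$, let $u$ be the uniform distribution, and set:
$$r:=(1-N\varepsilon_t)\,q+N\varepsilon_t\,u\in\Delta(\varepsilon_t).$$
Since $c_t$ is convex and non-negative, and $c_t(u)\le N^2G^2$:
$$c_t(r)-c_t(q)\le N\varepsilon_t\,c_t(u)\le N^3G^2\varepsilon_t.$$
By (2) we have $\tilde c_t(p^t)\le\tilde c_t(r)$. Subtracting the non-positive quantity $\tilde c_t(p^t)-\tilde c_t(r)$ gives:
$$c_t(p^t)-c_t(r)\le\sum_{i=1}^N\big(\|g_i^t\|^2-\|h_i^t\|^2\big)\Big(\frac1{p_i^t}-\frac1{r_i}\Big)\le\frac1{\varepsilon_t}\sum_{i=1}^Ne_i^t\le\frac1{\varepsilon_t^2}\sum_{i=1}^Np_i^te_i^t.$$
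The second inequality holds because $1/p_i^t$ and $1/r_i$ both lie in $[0,1/\varepsilon_t]$, and the third because $p_i^t\ge\varepsilon_t$. The last sum equals $\mathbb E[e^t_{I_t}\mid\mathcal F_t]$. Adding the two bounds proves the lemma. ∎

### A.3 Proof of Lemma 2

The weights $w_t:=\varepsilon_t^{-2}$ are non-decreasing. Also $e_i^t\le G^2$, since both squared norms lie in $[0,G^2]$.

Fix an index $i$. If it is first drawn at time $t$, then $w_te_i^t\le G^2w_t$. If $s<t$ are two consecutive times at which it is drawn, then $h_i^t=g_i^s$, so that:
$$e_i^t\le\big(\|g_i^t\|+\|g_i^s\|\big)\,\|g_i^t-g_i^s\|\le2GL\sum_{k=s}^{t-1}\|x_{k+1}-x_k\|.$$
Using both bounds on $e_i^t$, and $w_s\le w_k$ for $k\ge s$:
$$w_te_i^t=(w_t-w_s)\,e_i^t+w_se_i^t\le G^2(w_t-w_s)+2GL\sum_{k=s}^{t-1}w_k\|x_{k+1}-x_k\|.$$
Now add these bounds over all draws of $i$ up to time $T$. The terms in $G^2$ telescope and the ranges of $k$ are disjoint, so:
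$$\sum_{t\le T:\;I_t=i}w_te_i^t\le G^2w_T+2GL\sum_{k=1}^{T-1}w_k\|x_{k+1}-x_k\|.$$
This also holds if $i$ is never drawn. Summing over $i\in[N]$ proves the lemma. ∎

### A.4 Proof of Theorem 1

The sequence (4) is decreasing with $\varepsilon_1=1/C\le1/N$, so (3) applies. By Assumption 3:
$$\frac{\mathbb E\|x_{t+1}-x_t\|}{\varepsilon_t^3}\le AC^{3-\delta}\Big(\frac{C+t-1}{B+t-1}\Big)^{\delta}\le AC^{3-\delta}\max\{1,C/B\}^\delta=M.$$
Hence (3) gives:
$$\mathbb E[\mathrm{Regret}_D(T)]\le\frac{NG^2}{\varepsilon_T^2}+\big(N^3G^2+2NGLM\big)\sum_{t=1}^T\varepsilon_t.$$
Since $C\ge1$, we have $t\le C+t-1\le Ct$, and therefore $C^{-1}t^{-\delta/3}\le\varepsilon_t\le t^{-\delta/3}$. As $\delta\le1$, it follows that:
$$\frac1{\varepsilon_T^2}\le C^2T^{2\delta/3}\le C^2T^{1-\delta/3},\qquad\qquad\sum_{t=1}^T\varepsilon_t\le\int_0^Tt^{-\delta/3}\,dt\le\tfrac32T^{1-\delta/3}.$$
Inserting these two estimates proves the theorem. ∎
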